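# Recovering the path bound from a partial path relaxation: a threshold near half the route length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial path relaxation simplifies the pricing problem of a path formulation but weakens its linear programming bound. We ask whether branching and cutting can make up for the loss. If the network is acyclic, or if every path is assembled from at most two partial paths, they can: for a fixed number of resources, the path bound is proved by a tree of size linear in the number of vertices and partial resource paths. For the capacitated vehicle routing problem with unit demands and fixed capacity $Q$, this covers partial paths of $k>Q/2$ arcs. For $k\le Q/2-45$ we prove the opposite, for every family of partial paths of at most $k$ arcs that is chosen independently of the costs and has load as its only resource. There are symmetric metric instances with $N$ customers on which the path formulation has polynomial size and no integrality gap, while every branch-and-cut proof of optimality in the partial path formulation has size at least $\exp(N^{1/6-o(1)})$. The proof system allows arbitrary split disjunctions and split cuts, and all rounded capacity inequalities are given for free. The same lower bound follows for the two-index formulation.

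**Keywords:** Path programming, Partial path relaxation, Branch-and-cut, Vehicle routing, Monotone circuits

## 1 Introduction

We consider problems whose solutions consist of resource-feasible paths in a network, such as vehicle routes or crew duties. Their path formulation has a variable for every path, and its linear programming (LP) relaxation is solved by column generation. The resulting *path bound* is usually strong, but the pricing problem is often expensive.

Dollevoet, Pecin and Spliet [6] proposed to replace the paths by partial paths, which are tied together by linear constraints. They show that for a fixed number of classical resources, the partial paths can always be chosen so that pricing takes polynomial time. The bound becomes weaker, and they name the running time of the entire branch-and-price algorithm as the criterion by which this exchange should be judged.

The theory developed so far concerns the root node. For the capacitated vehicle routing problem (CVRP), Dollevoet, Munari and Spliet [5] show that the bound from partial paths of length $k$ is not monotone in $k$, although it cannot decrease when $k$ is multiplied by an integer. They also show that there is no strongest compact formulation unless P = NP. Sippel and Forbes [14] study the trade-off between size and strength computationally. These results do not say whether a bound that is lost at the root can be regained by branching and cutting.

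We answer this question with two theorems. Theorem 1 gives a short branch-and-cut proof of the path bound whenever it suffices to check consecutive partial paths against each other. This is the case in acyclic networks, and whenever a path consists of at most two partial paths.

Theorem 2 is the main result. It concerns the CVRP with unit demands, a fixed capacity $Q$, and load as the only resource. Take any family of partial paths with at most $Q/2-45$ arcs, chosen before the costs are known. Then there is a metric for which the path formulation solves the problem at the root, while the partial path formulation needs a tree of size $\exp(N^{1/6-o(1)})$. No branching rule or selection of split cuts avoids this. Together, the theorems place the length at which the path bound becomes recoverable at $Q/2$, up to an additive constant.

Lower bounds for branching on general disjunctions [1] were given by Dadush and Tiwari [3], by Dey, Dubey and Molinaro [4], whose examples include the traveling salesman problem, and by Gläser and Pfetsch [8]. Exponential separations of cutting planes from low-degree algebraic proofs are also known [9]. Our instances differ in that the standard column generation formulation has polynomial size and solves them at once. We are not aware of an earlier separation of this kind for vehicle routing.

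The lower bound uses three existing tools. We adapt the interpolation method of Gläser and Pfetsch [8], which turns a tree into a monotone real circuit in the sense of Pudlák [12]. We carry the monotone circuit lower bound for bipartite matching of Cavalar, Göös, Riazanov, Sofronova and Sokolov [2] over to such circuits. Finally, we use the dependent random choice argument of Kostochka and Rödl [11]. The new ingredients are the routing instance and the argument that places it inside an arbitrary family of partial paths.

Section 2 defines the formulations and the proof system, and Section 3 proves Theorem 1. Section 4 gives a general condition that forces large trees. Section 5 verifies this condition for the CVRP and proves Theorem 2. Section 6 discusses the limits of the results.

## 2 Partial path formulations and certificates

Section 2.1 recalls the framework of [6], and Section 2.2 specifies what counts as a branch-and-cut proof.

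### 2.1 Partial path formulations

Consider a directed graph with source $s$, sink $t$, other vertices $V'$, and a set $R$ of resources. No arc enters $s$, leaves $t$, or joins $s$ to $t$. We assume that the graph is acyclic or that some resource strictly increases along every arc into $V'$. Subtour elimination constraints are then unnecessary [6, Section 4.2].

A *piece*, called a partial resource path in [6], is an elementary path of at least one arc together with feasible resource vectors at its vertices. For a piece $p$, let $y_p^-$ and $y_p^+$ be its first and last resource vectors. Let $V(p)$ be the set of its vertices in $V'$ other than its first vertex. A finite family $\overline{\mathbb P}$ of pieces is *representing* if every resource-feasible elementary $s,t$-path is a concatenation of its members, with equal resource vectors at the junctions.

Denote by $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ the members that end and start at $v$. The formulation $F(\overline{\mathbb P})$ minimizes $\sum_p c_px_p$ over nonnegative integer vectors $x$ subject to

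$$\sum_{p:\,v\in V(p)}x_p\le 1\qquad \forall v\in V',\tag{1}$$

$$\sum_p d^h_px_p\le b^h\qquad\text{for each side constraint }h,\tag{2}$$

$$\sum_{p\in \mathrm{Out}(v)}x_p=\sum_{p\in \mathrm{In}(v)}x_p\qquad\forall v\in V',\tag{3}$$

$$\sum_{p\in \mathrm{Out}(v)}y_p^-x_p=\sum_{p\in \mathrm{In}(v)}y_p^+x_p\qquad\forall v\in V'.\tag{4}$$

Throughout, $c_p$ and $d_p^h$ are sums of coefficients of the arcs of $p$.

For a finite set $\mathbb W$ of $s,t$-walks, we define $F(\mathbb W)$ by (1) and (2), where (1) counts visits with multiplicity. The *path formulation* is the case in which $\mathbb W$ consists of the resource-feasible elementary paths.

### 2.2 Certificates

A *certificate* is a rooted binary tree. Each internal node carries a linear function $f$ and a number $\gamma$, and its two children add the inequalities $f(x)\le\gamma$ and $f(x)>\gamma$. If $\gamma$ is an integer and $f$ is an integer combination of the integer variables, the second inequality may be strengthened to $f(x)\ge\gamma+1$.

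The tree certifies the bound $z$ if, for every leaf, no solution of the LP relaxation with cost below $z$ satisfies all inequalities on the way to that leaf. Its *size* is the number of leaves. A certificate is *robust* if every $f$ is given by arc coefficients, which are integers wherever the strengthening is used.

This model contains branching on arcs, on pieces, on loads and on general disjunctions. It also contains split cuts. To add a split cut $f(x)\le\gamma$, we branch on it and close the child $f(x)>\gamma$ with the disjunction that generated the cut, which costs two leaves. Hence Chvátal–Gomory cuts, including subset-row cuts, and mixed-integer rounding and lift-and-project cuts are all covered, at any rank.

## 3 Recovering the path bound

Call $p\in\mathrm{In}(v)$ and $p'\in\mathrm{Out}(v)$ *compatible* if $y_p^+=y_{p'}^-$ and $V(p)\cap V(p')=\emptyset$. A *chain* is a sequence of pieces from $s$ to $t$ in which consecutive pieces are compatible. A chain respects the resource constraints, but pieces that are not consecutive may visit the same vertex. The next theorem shows that a small tree recovers the bound given by the chains.

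**Theorem 1.** *Let $\mathbb W$ contain the walk of every chain of $\overline{\mathbb P}$. If $F(\mathbb W)$ has a robust certificate for $z$ of size $\nu$, then $F(\overline{\mathbb P})$ has a certificate for $z$ of size at most*
$$\nu\big((2|R|+1)|\overline{\mathbb P}|+|V'|+1\big).$$

*Proof.* Copy the given tree, using the same arc coefficients, and consider one of its leaves. For $v\in V'$, let $\mathcal K_v$ be the cone in the coordinates $\mathrm{In}(v)\cup\mathrm{Out}(v)$ generated by the incidence vectors of the compatible pairs.

Suppose that $x$ satisfies the LP constraints and the inequalities of the leaf, and that its restriction to these coordinates lies in $\mathcal K_v$ for every $v$. The weights of the compatible pairs then form a flow in a directed graph on $\overline{\mathbb P}$, with $x_p$ units passing through $p$. This graph is acyclic by the assumption of Section 2.1, so the flow decomposes into chains. We obtain an LP solution of $F(\mathbb W)$ with the same arc flows. Therefore, $x$ costs at least $z$.

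Each $\mathcal K_v$ is described by finitely many homogeneous inequalities. The system just considered, together with the requirement of cost below $z$, is infeasible. By Motzkin's transposition theorem, a nonnegative combination of its inequalities is contradictory. Summing those that belong to $\mathcal K_v$ gives one inequality $g_v(x)\le0$, valid for $\mathcal K_v$. Adding these $|V'|$ inequalities closes the leaf.

We branch on them one after another, and it remains to close each child $g_v(x)>0$. In that child, branch successively on $x_p\le0$ versus $x_p\ge1$ for $p\in\mathrm{In}(v)$. If all these variables are zero, then $g_v(x)=0$ by (3), so the node is infeasible.

If $x_p\ge1$, then by (1) and (3), $p$ is the only incoming piece and the outgoing pieces have total weight one. For each resource, form two classes of outgoing pieces: those that start with more of it than $p$ ends with, and those that start with less. Branch successively on whether each of these $2|R|$ classes has weight at most zero or at least one. Weight one contradicts (4). If all classes have weight zero, then by (1) every outgoing piece in use is compatible with $p$. This implies $g_v(x)\le0$, again a contradiction.

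Vertex $v$ thus contributes $1+(2|R|+1)|\mathrm{In}(v)|$ leaves, and one final leaf remains. □

A single node certifies the LP bound of a formulation, so we obtain the following.

**Corollary 1.** *Suppose that the graph is acyclic, or that every chain has at most two pieces. Then $F(\overline{\mathbb P})$ has a certificate for the path bound of size at most $(2|R|+1)|\overline{\mathbb P}|+|V'|+1$.*

*Proof.* In both cases the walk of every chain is elementary. □

The first case applies to the crew scheduling network of [6], with integer data and a variable for every choice of resource values.

## 4 A condition that forces large certificates

In this section, $M$ denotes a perfect matching of the complete bipartite graph $K_{n,n}$. We identify edge sets with their incidence vectors. For a vertex set $C$, let $X_C$ be the set of edges with at least one end in $C$. If $|C|<n$, then $X_C$ contains no perfect matching.

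Consider a formulation in integer variables. We call it *$n$-hard for $z$* if there are integer vectors $x^M$, one for each $M$, and $x^C$, one for each $C$ with $|C|<n$, with the following property. Whenever weights $\mu_{MC}\ge0$ sum to one and satisfy
$$\sum_{M,C}\mu_{MC}(X_C-M)\ge0,\tag{5}$$
the point $\sum\mu_{MC}(x^M+x^C)$ is feasible for the LP relaxation and has cost below $z$.

Section 4.1 turns a certificate for such a formulation into a circuit. Section 4.2 shows that the circuit must be large.

### 4.1 From certificates to circuits

A *monotone circuit* on a finite set $\Omega\subset\mathbb R^d$ is a sequence of functions from $\Omega$ to totally ordered sets. It starts with the coordinates. Every later function $\varphi$ has two earlier functions $\varphi',\varphi''$, possibly equal, such that
$$\varphi'(a)\le\varphi'(\tilde a)\ \text{ and }\ \varphi''(a)\le\varphi''(\tilde a)\quad\Longrightarrow\quad\varphi(a)\le\varphi(\tilde a).$$
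The size is the length of the sequence, and the last function is the output. By induction, all functions are nondecreasing. These are the monotone real circuits of [12].

A circuit on $\{0,1\}^{n\times n}$ is *separating* if its output is binary, equals 1 on every $M$, and equals 0 on every $X_C$ with $|C|<n$.

The next proposition adapts [8, Theorem 4] to our setting. The binary search on the smaller subtree is taken from that paper.

**Proposition 1.** *If a formulation is $n$-hard for $z$ and has a certificate for $z$ of size $\nu$, then there is a separating circuit of size at most $2(n^2+\nu)\,\nu^{\log_2(2n^2+3)}$.*

*Proof.* There are finitely many points $x^M+x^C$, and they are integer. Replace each strict inequality $f>\gamma$ by $f\ge\gamma'$, with $\gamma'>\gamma$ so close to $\gamma$ that no such point has a value in between. The tree remains closed at its leaves. At each internal node, every point $x^M+x^C$ satisfies one of the two inequalities of the children.

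For a node, write the inequalities on the way to it as $f_i(x)\le\beta_i$ for $i=1,\dots,d$, where $d<\nu$. We construct a circuit with binary output $\Phi(X,r)$, where $X\in\{0,1\}^{n\times n}$ and $r_i$ ranges over the values $f_i(x^M)$, such that:

- (A) $\Phi\big(M,(f_i(x^M))_i\big)=1$ for every $M$;
- (B) $\Phi(X_C,r)=0$ whenever $|C|<n$ and $r_i+f_i(x^C)\le\beta_i$ for all $i$.

At the root this is a separating circuit.

First consider a leaf. By $n$-hardness, the convex hull of the vectors
$$\big(M-X_C,\ (f_i(x^M+x^C)-\beta_i)_i\big)$$
does not meet the nonpositive orthant. Hence some linear function $\lambda$ with nonnegative coefficients is positive on all these vectors. Let $\Phi(X,r)=1$ if and only if $\lambda(X,r)\ge\min_M\lambda\big(M,(f_i(x^M))_i\big)$. Then (A) is immediate. Under the hypothesis of (B), for every $M$,
$$\lambda(X_C,r)\le\lambda\big(X_C,(\beta_i-f_i(x^C))_i\big)<\lambda\big(M,(f_i(x^M))_i\big),$$
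which proves (B). Adding the terms one at a time gives a circuit of size at most $I=2(n^2+\nu)$.

Next consider an internal node whose children add $f\le\beta$ and $-f\le\beta'$. Let their circuits have outputs $\Phi_0,\Phi_1$ and sizes $\Gamma_0,\Gamma_1$. By symmetry, assume that the subtrees have $\nu_0\le\nu_1$ leaves. List the values $f(x^M)$ as $\theta_1\ge\theta_2\ge\cdots$, with repetitions so that the list has length $2^{n^2}-1\ge n!$. Define
$$\Phi(X,r)=\max_j\ \min\{\Phi_0(X,r,\theta_j),\ \Phi_1(X,r,-\theta_j)\}.$$
Taking $\theta_j=f(x^M)$ gives (A). For each $j$ and $C$, we have $\theta_j+f(x^C)\le\beta$ or $-\theta_j-f(x^C)\le\beta'$, which gives (B).

It remains to compute $\Phi$ with a small circuit. The indices with $\Phi_0(X,r,\theta_j)=1$ are $1,\dots,J$ for some $J=J(X,r)\ge 0$. Then $\Phi=1$ exactly when $J\ge1$ and $\Phi_1(X,r,-\theta_J)=1$. Write $J$ with $n^2$ binary digits, and let $J_h$ retain the leading $h$ digits, with the others set to zero. Then $J_0=0$ and
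$$J_{h+1}=J_h+2^{n^2-h-1}\,\Phi_0(X,r,\theta_{j_h}),\qquad j_h=J_h+2^{n^2-h-1}.$$

Given $J_h$, append for every function $\varphi$ of the first child's circuit the pair $\big(J_h,\varphi(X,r,\theta_{j_h})\big)$, ordered lexicographically. Its predecessors are the pairs of the predecessors of $\varphi$. If $\varphi$ is a coordinate of $(X,r)$, they are $J_h$ and $\varphi$ instead, and for the last coordinate $J_h$ alone suffices. The defining implication holds: if $J_h$ increases then the pair increases, and if $J_h$ is unchanged then so is $\theta_{j_h}$. Moreover, $J_{h+1}$ is a nondecreasing function of the last pair.

After $n^2$ rounds, we supply $-\theta_{\max\{J,1\}}$, which is nondecreasing in $J$, to the second child's circuit. We then take the conjunction with $J\ge1$. The total size is at most
$$\Gamma_1+n^2(\Gamma_0+1)+2\le\Gamma_1+(2n^2+2)\Gamma_0.$$
Let $\alpha=\log_2(2n^2+3)$. By convexity, $(\nu_0+\nu_1)^\alpha\ge\nu_1^\alpha+(2^\alpha-1)\nu_0^\alpha$. By induction, a subtree with $\nu'$ leaves therefore has a circuit of size at most $I(\nu')^\alpha$. □

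### 4.2 Separating circuits are large

Color the $2n$ vertices with 0 and 1, uniformly at random subject to an odd number of ones. An *$\varepsilon$-sunflower* is a family of at least two matchings of equal size with the following property: with probability at least $1-\varepsilon$, some member has all its edges outside the *core* monochromatic. Here the core is the intersection of all members. We use the following result.

**Matching sunflower lemma** [2, Lemma 2]. *There is an absolute constant $c_0$ such that, for $0<\varepsilon<1/2$, every family of at least $(c_0\ell\log^2(\ell/\varepsilon))^\ell$ matchings of size $\ell$ in $K_{n,n}$ contains an $\varepsilon$-sunflower.*

In [2], this lemma is combined with Razborov's approximation method [13] to bound Boolean circuits. We need the bound for real values.

**Proposition 2.** *Every separating circuit has size $\exp(\Omega(n^{1/3}/\log^{2/3}n))$.*

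*Proof.* Let $C$ consist of the left vertices of color 1 and the right vertices of color 0. Every monochromatic edge lies in $X_C$. The number $|C|-n$ is odd, and it changes sign when all colors are flipped. Hence every matching $K$ with $|K|<n$ satisfies
$$\Pr[K\subseteq X_C\text{ and }|C|<n]\ge2^{-|K|-1}.\tag{6}$$

Let $n$ be large, $w=\lfloor c_1n^{1/3}/\log^{2/3}n\rfloor$ and $\varepsilon=n^{-6w}$. For a sufficiently small constant $c_1>0$, any $(n/4)^\ell$ matchings of size $1\le\ell\le2w$ contain an $\varepsilon$-sunflower. Let $\mathcal M_j$ be the set of matchings with at most $j$ edges.

We may take all functions of the circuit to be real-valued. Then $\varphi=g(\varphi',\varphi'')$ for a nondecreasing $g:\mathbb R^2\to\mathbb R$. Indeed, let $g(a,b)$ be the largest value of $\varphi$ on the inputs with $\varphi'\le a$ and $\varphi''\le b$, or $\min\varphi$ if there are none.

We approximate each $\varphi$ by a function of the form
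$$\tilde\varphi(X)=\max\{\psi(K):K\in\mathcal M_w,\ K\subseteq X\}.$$
The coordinates already have this form. For a later function, put $\varphi^\circ=g(\tilde\varphi',\tilde\varphi'')$. Define $\psi$ on $\mathcal M_{2w}$ in order of decreasing size. The value $\psi(K)$ is the maximum of $\varphi^\circ(K)$ and the numbers $\min_{K'\in\mathcal F}\psi(K')$, over all $\varepsilon$-sunflowers $\mathcal F\subseteq\mathcal M_{2w}$ with core $K$. We bound two kinds of error.

First, for each $K$ with $\psi(K)>\varphi^\circ(K)$, fix a sunflower attaining $\psi(K)$. With probability at most $\varepsilon$, the set $X_C$ contains $K$ but no member of that sunflower. If this happens for no $K$, induction on decreasing size gives $\psi(K)\le\varphi^\circ(X_C)$ for all $K\in\mathcal M_{2w}$ with $K\subseteq X_C$. Therefore,
$$\Pr[\tilde\varphi(X_C)>\varphi^\circ(X_C)]\le(n^2+1)^{2w}\varepsilon\le4^{-w}.\tag{7}$$

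Second, call $K$ *critical* if $\psi(K)$ exceeds the value of every proper subset of $K$. No sunflower consists of critical matchings, because its member of least value has value at most that of the core. Thus fewer than $(n/4)^\ell$ matchings of size $\ell$ are critical.

Suppose that $\tilde\varphi(M)<\varphi^\circ(M)$. The union of two matchings attaining $\tilde\varphi'(M)$ and $\tilde\varphi''(M)$ is a set $K\subseteq M$ in $\mathcal M_{2w}$ with $\psi(K)\ge\varphi^\circ(M)$. An inclusion-minimal set with these properties is critical and has more than $w$ edges. A uniformly random $M$ contains a given matching of size $\ell\le n/2$ with probability at most $(2/n)^\ell$. Hence
$$\Pr[\tilde\varphi(M)<\varphi^\circ(M)]\le\sum_{\ell>w}2^{-\ell}=2^{-w}.\tag{8}$$

Now suppose that the circuit has size $\Gamma<2^{w-1}$. By (8), some $M$ causes no error of the second kind. By monotonicity, the approximation of the output is at least 1 on this $M$. So the output has a matching $K\in\mathcal M_w$ with $\psi(K)\ge1$. Whenever $K\subseteq X_C$ and $|C|<n$, the approximation exceeds the true output, so an error of the first kind occurs somewhere. By (6) and (7), $\Gamma4^{-w}\ge2^{-w-1}$, a contradiction. □

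Taking logarithms in Propositions 1 and 2 gives the following.

**Corollary 2.** *If a formulation is $n$-hard for $z$, every certificate for $z$ has size $\exp(\Omega(n^{1/3}/\log^{5/3}n))$.*

## 5 A threshold for vehicle routing

Section 5.1 describes the problem. Sections 5.2 and 5.3 construct an instance and compute its path bound. Section 5.4 places the instance inside a given family of pieces, and Section 5.5 shows that the resulting formulation is $n$-hard. Section 5.6 draws the conclusions.

### 5.1 Problem description

The customers are $[N]=\{1,\dots,N\}$ and have unit demand. The fleet is unlimited, and both $s$ and $t$ represent the depot. A route is an elementary $s,t$-path with at most $Q$ customers. The only resource is the integer load, which counts the customers visited so far. The side constraints require equality in (1).

We write $F^+$ for a formulation that also includes all *rounded capacity inequalities*. These state that the arc flow leaving a set $Y$ of customers is at least $\lceil|Y|/Q\rceil$.

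The *$k$-step family* $\overline{\mathbb P}_k$ consists of the pieces with exactly $k$ arcs and the shorter pieces that end at $t$. For unit demands, both generic constructions of [6, Section 5.3] give this family. If $k>Q/2$, its chains have at most two pieces, so Corollary 1 applies.

Until Section 5.6, we fix $k$ and $Q\ge2k+90$. We put $\bar k=\max\{k,4\}$, so that $Q\ge2\bar k+84$.

### 5.2 The instance

We first replace $K_{n,n}$ by a graph of bounded degree. For each vertex $a$ of $K_{n,n}$, take a path with $2n-1$ vertices. Its $n$ odd-numbered vertices correspond to the edges at $a$. For each edge of $K_{n,n}$, join the two corresponding vertices by a *cross edge*.

This graph is bipartite with maximum degree three, and its sides $U$ and $W$ each have $m=2n^2-n$ vertices. Add edges, possibly parallel, to obtain a 3-regular bipartite graph $H$. Color its edges properly with colors 1, 2 and 3.

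A perfect matching $M$ of $K_{n,n}$ extends to a perfect matching $\hat M$ of $H$, using its cross edges and edges of the paths. For a vertex set $C$ of $K_{n,n}$, let $\hat C$ contain the odd-numbered vertices of the path of $a$ if $a\in C$, and the even-numbered vertices otherwise. Then $\hat C$ covers all path edges, it covers exactly the cross edges in $X_C$, and
$$|\hat C|=m-n+|C|.\tag{9}$$

The customers are arranged in *blocks*, each of which is a cycle. A *port* is an edge of this cycle whose ends are designated as entry and exit. The ports of a block are disjoint. To *traverse* a port is to visit the whole block, from entry to exit, along the other edges of the cycle. Every block has one *idle port*. The route that only traverses this port is the *idle route* of the block. The blocks are as follows.

- For every vertex $v$ of $H$, there is a block $A_v$ of 18 customers and a block $B_v$ of $\bar k$ customers. Each has one further port, denoted by the same symbol.
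- For every edge $e$ of $H$, there are blocks $S_e$ and $T_e$ of six customers, with further ports $S_e^1,S_e^2$ and $T_e^1,T_e^2$. All these blocks are copies of one another.

There are $O(n^2)$ customers in blocks. The other customers are *spare*, and the idle route of a spare customer visits that customer alone.

A *link* joins the exit of one port to the entry of another. Links have weight zero unless stated otherwise. Below, $e_1,e_2,e_3$ are the edges at the vertex concerned, in order of color.

- For $u\in U$, there are links $S^1_{e_1}\to S^1_{e_2}\to S^1_{e_3}\to B_u$, and a link $A_u\to B_u$ of weight 1.
- For every edge $e=uw$ with $u\in U$, there is a link $B_u\to T^1_e$ of weight $-1$ and a link $T^1_e\to B_w$.
- For $w\in W$, there is a link $B_w\to A_w$ of weight 1. There are also links from $B_w$ to both $S^2_{e_1}$ and $T^2_{e_1}$, and from each of $S^2_{e_i},T^2_{e_i}$ to each of $S^2_{e_{i+1}},T^2_{e_{i+1}}$ for $i=1,2$.

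The links form an acyclic graph on the non-idle ports. Traversing the ports on a maximal directed path gives a *main walk*, which makes $L=2\bar k+42$ visits to customers.

A main walk through $T^1_e$, where $e=uw$, has weight $-1$ plus the number of blocks among $A_u,A_w$ that it uses. If it uses neither, it traverses $S^1_e$, $T^1_e$, and one of $S^2_e,T^2_e$. Thus **a main walk of negative weight is not elementary**.

We define the distances through savings. Put $\Lambda=4Q^2$ and $D=\Lambda+4$. Let $\kappa(v)=1$ if customer $v$ is an end of a link, and $\kappa(v)=0$ otherwise.

- A link of weight $\omega$ has saving $2-\omega$.
- A cycle edge $vv'$ has saving $\Lambda+\kappa(v)+\kappa(v')$ if it is a port, and $\Lambda+4$ otherwise.
- All other pairs have saving zero.

Every customer is at distance $D$ from the depot. The distance between two customers is $2D$ minus their saving. All distances are symmetric and lie in $[D,2D]$, so they form a metric.

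### 5.3 The path bound

For a customer $v$ in a block $B$, let $\pi_v$ be the total saving of the cycle minus $\Lambda$, divided by $|B|$. For a spare customer, let $\pi_v=0$. Put $z=\sum_v(2D-\pi_v)$.

The *excess* of a walk is the sum of $\pi_v$ over its visits, minus the savings that it collects. Its cost is then its excess plus the sum of $2D-\pi_v$ over its visits.

**Proposition 3.** *Every route has nonnegative excess. Idle routes have excess zero, and the excess of a main walk is its weight. Consequently, the path bound and the optimal value both equal $z$.*

*Proof.* Cutting a route at pairs with zero saving preserves its total excess, and a spare customer on its own has excess zero. So consider a route that uses only cycle edges and links. The links divide it into *segments*, each a path in one block. Define the *slack* of a segment with ends $v,v'$, possibly equal, as its excess minus $\kappa(v)+\kappa(v')$. Since a link has saving $2-\omega$,
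$$\text{excess}=\sum\text{slacks}+\sum\text{link weights}+\kappa(\text{first customer})+\kappa(\text{last customer}).\tag{10}$$

A segment that covers its block omits one cycle edge. If that edge is a port, we call the segment *regular*, and its slack is zero. Otherwise its slack is at least two. A segment with $j<|B|\le Q$ customers has slack at least
$$j\Lambda\Big(1-\frac1{|B|}\Big)-(j-1)(\Lambda+4)-2\ \ge\ \frac{\Lambda}{Q}-4(Q-2)-2\ \ge\ 2.$$
Equation (10) also holds for main walks, and it gives the claims about these and about idle routes.

Links that are joined by regular segments form a directed path of ports, or its reverse. Such a run contains at most one negative link. If a route has $i\ge1$ irregular segments, it has at most $i+1$ runs, so its excess is at least $2i-(i+1)\ge0$.

If all segments are regular, a negative excess requires a negative link and $\kappa=0$ at both ends. The route is then a main walk of negative weight, or its reverse. This is impossible because routes are elementary.

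Hence every fractional partition of the customers into routes costs at least $z$. The idle routes form an integer solution of cost $z$. □

### 5.4 Placing the instance

Let $\overline{\mathbb P}$ be any representing family whose pieces have at most $k$ arcs. It may cut different routes at different positions. We label the customers so that all main walks can be cut at the same two positions. For this we use an embedding argument in the manner of [11].

**Proposition 4.** *Fix $L,\Delta\geq 1$ and $\delta,\eta>0$, and let $N$ be large. Let $\mathcal G\subseteq[N]^L$ have at least $\delta N^L$ members. Let $\mathcal H\subseteq Z_1\times\dots\times Z_L$, where the disjoint sets $Z_i$ have at most $N^{1-\eta}$ elements in total and each element lies in at most $\Delta$ tuples. Then an injection from $\bigcup_iZ_i$ to $[N]$ maps every tuple of $\mathcal H$ into $\mathcal G$.*

*Proof.* We use induction on $L$. The case $L=1$ is immediate. Draw $h=\lceil\Delta L/\eta\rceil$ elements of $[N]$ independently and uniformly. Let $\mathcal G'$ be the set of $(L-1)$-tuples that every drawn element extends to a member of $\mathcal G$. By convexity, $\mathbb E|\mathcal G'|\ge\delta^hN^{L-1}$. So $|\mathcal G'|\ge\delta^hN^{L-1}/2$ with probability at least $\delta^h/2$.

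A list of $\Delta$ tuples of length $L-1$ with fewer than $N^{1-\eta}$ common extensions lies in $\mathcal G'$ with probability at most $N^{-\Delta L}$. There are at most $N^{\Delta(L-1)}$ such lists. Hence some draw gives a set $\mathcal G'$ of the stated size that contains none of them.

By induction, embed in $\mathcal G'$ the projection of $\mathcal H$ onto its first $L-1$ coordinates. Then place the elements of $Z_L$ one at a time. Each has at least $N^{1-\eta}$ admissible images, and fewer than that are in use. □

Number the visits of a main walk from 1 to $L$, so that the load at position $i$ is $i$.

**Proposition 5.** *Fix $0<\eta<1/6$, let $N$ be large, and put $n=\lfloor N^{1/2-\eta}\rfloor$. The block customers can be given distinct labels in $[N]$ such that the following holds. There are a position $i$ within the visit to $B_u$ and a position $j$ within the visit to $B_w$, the same for all main walks, that cut each main walk into three concatenations of pieces from $\overline{\mathbb P}$.*

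*Proof.* A main walk has three overlapping *stretches*. The first runs from the start through $B_u$, the second from $B_u$ through $B_w$, and the third from $B_w$ to the end. Each stretch is elementary.

Assign ranks to the block customers as follows.

- If $e$ has color $c$, the customers of $S_e$, and likewise those of $T_e$, receive ranks $6c-5,\dots,6c$ in the order of port 1.
- The customers of $A_u$ receive the rank sequence of $S^1_{e_1}S^1_{e_2}S^1_{e_3}$, in order of traversal. Those of $A_w$ receive the rank sequence of $S^2_{e_1}S^2_{e_2}S^2_{e_3}$.
- The customers of $B_u$ receive ranks $19,\dots,18+\bar k$ in order of traversal. Those of $B_w$ receive the next $\bar k$ ranks.

Within a stretch the ranks are distinct. Their relative order depends only on whether the stretch is a first, second or third one. Complete each distinct stretch, using new elements private to it, to a tuple with one element of every rank $1,\dots,L$. This gives a set $\mathcal H$ of tuples on $O(n^2)$ elements, each of which lies in at most 12 tuples.

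The *type* of a piece consists of the relative order of its customer labels, its initial load, and whether it starts at $s$ and whether it ends at $t$. The number of types is bounded in terms of $k$ and $Q$. Call a set of $L$ labels *homogeneous* if, for pieces with all customers in this set, membership in $\overline{\mathbb P}$ depends only on the type. The set of types that belong to $\overline{\mathbb P}$ is then its *profile*.

Color each set of at most $k+1$ labels by the types of the members of $\overline{\mathbb P}$ with exactly these customers. Apply Ramsey's theorem to each of the sizes $1,\dots,k+1$ in turn. This gives a constant $N_1$ such that any $N_1$ labels contain a homogeneous set. By double counting, there are at least $\binom NL/\binom{N_1}L$ homogeneous sets. Hence at least $\delta N^L$ of them share one profile, where $\delta>0$ depends only on $k$ and $Q$.

Let $\mathcal G$ consist of these sets, written as increasing tuples, and apply Proposition 4. Every stretch now lies in a member of $\mathcal G$, and its labels are ordered like its ranks.

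Finally, arrange one member of $\mathcal G$ into a reference route whose three stretches have these same relative orders. To do so, take the rank sequence of a main walk and break ties arbitrarily. Since $L\le Q$, this route is a concatenation of pieces from $\overline{\mathbb P}$. Pieces have at most $\bar k$ arcs, so any $\bar k$ consecutive positions contain a junction. This gives $i$ and $j$, and every piece of the decomposition has its customers within one stretch.

Cut any main walk at all the junction positions of the reference route. The resulting pieces have the same types as those of the reference route, and they lie in homogeneous sets with the same profile. They therefore belong to $\overline{\mathbb P}$. □

### 5.5 Hardness of the formulation

Use the labeling of Proposition 5, and call the three concatenations the *first*, *second* and *third part* of a main walk. Fix a decomposition into pieces for each part and for each idle route. We identify each with the incidence vector of its decomposition.

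**Proposition 6.** *For this instance, $F^+(\overline{\mathbb P})$ is $n$-hard for $z$.*

*Proof.* For $|C|<n$, let $x^C$ be the sum of the following vectors.

- For each $u\in U$, the first part through $A_u$ if $u\in\hat C$, and the first part through the ports $S^1_e$ otherwise.
- For each $w\in W$, the third part through $A_w$ if $w\in\hat C$. Otherwise, the third part that uses, for each edge $e=uw$, the port $S^2_e$ if $u\in\hat C$ and the port $T^2_e$ if $u\notin\hat C$.
- The idle routes of the spare customers, and of all $A$-, $S$- and $T$-blocks not visited by these parts.

These parts visit no block twice. They visit $T_e$ exactly when $\hat C$ does not cover $e$.

For a perfect matching $M$, let $x^M$ be the sum, over $e\in\hat M$, of the second part through $T^1_e$ minus the idle route of $T_e$.

The vector $x^M+x^C$ consists of $m$ main walks, one for each edge of $\hat M$, and integer multiples of idle routes. Counted with these coefficients, every customer is visited once. By Proposition 3 and (9), its cost is
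$$z-m+|\hat C|=z-n+|C|\le z-1.$$

Only the idle route of a block $T_e$ can have a negative coefficient. For a path edge this does not happen, since $\hat C$ covers it. For an added edge it does not happen either, since that edge is not in $\hat M$. For a cross edge $e$, the coefficient is $X_C(e)-M(e)$.

Consequently, a convex combination satisfying (5) is a nonnegative combination of main walks and idle routes that visits every customer once. It satisfies (1) with equality, as well as (3) and (4), and it costs less than $z$.

It remains to check the rounded capacity inequalities. Let $Y$ be a nonempty set of customers, and let $\rho$ be the flow leaving $Y$. The walks that meet $Y$ have total weight at most $\rho$.

Each walk visits at most one block $B_u$ with $u\in U$, and visits each of its customers once. Hence $Y$ meets at most $\lfloor\rho\rfloor$ of these blocks. The same holds for $W$. Each walk makes at most 42 visits outside the $B$-blocks. Therefore,
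$$|Y|\le2\bar k\lfloor\rho\rfloor+42\rho.$$

If $Y$ meets a $B$-block, the above gives $\rho\ge1$. Otherwise, fix $v\in Y$. A walk passes through a $B$-block between any two visits to $v$, so it leaves $Y$ at least as often as it visits $v$. Again $\rho\ge1$. Thus $\rho\le2\lfloor\rho\rfloor$, and
$$|Y|\le(2\bar k+84)\lfloor\rho\rfloor\le Q\lfloor\rho\rfloor.$$
This gives $\rho\ge\lceil|Y|/Q\rceil$. □

### 5.6 The threshold

We can now state the main result.

**Theorem 2.** *Consider the CVRP with $N$ customers, unit demands, a fixed capacity $Q$, and load as the only resource. Fix $k\ge1$.*

1. *Let $k>Q/2$. For all arc costs, $F(\overline{\mathbb P}_k)$ has a certificate for the path bound of size at most $3|\overline{\mathbb P}_k|+N+1$.*
2. *Let $k\le Q/2-45$ and $\eta>0$. There is an $N_0$ such that the following holds for every $N\ge N_0$ and every representing family $\overline{\mathbb P}$ of pieces with at most $k$ arcs. There is a symmetric metric, with integer distances at most $8Q^2+8$, for which the path bound equals the optimal value $z$, while every certificate for $z$ in $F^+(\overline{\mathbb P})$ has size at least $\exp(N^{1/6-\eta})$.*

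*Proof.* The first statement is Corollary 1. For the second, assume without loss of generality that $\eta<1/6$. Take the instance of Section 5.2 with $n=\lfloor N^{1/2-\eta}\rfloor$, labeled as in Proposition 5. Proposition 3 gives its path bound and its optimal value. By Proposition 6 and Corollary 2, the logarithm of the size of a certificate is $\Omega(N^{1/6-\eta/3}/\log^{5/3}N)$. This exceeds $N^{1/6-\eta}$ for large $N$. □

The path formulation has only $O(N^Q)$ columns here, so its bound is computed in polynomial time. The lower bound extends to three formulations that are used in practice.

**Corollary 3.** *Fix $k\ge1$, $Q\ge2k+90$ and $\eta>0$. For every large $N$, there is a symmetric metric instance with unit demands whose path bound equals its optimal value, and on which the following have size at least $\exp(N^{1/6-\eta})$, even with all rounded capacity inequalities included:*

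1. *every certificate of optimality in the two-index formulation, which has one variable per edge and degree constraints;*
2. *every certificate of optimality in the reduced $k$-step formulation of [6, Section 5.2], which keeps only the extreme initial loads of each partial path and requires their total weight to be binary;*
3. *every robust certificate of optimality in the formulation over walks of load at most $Q$ without cycles of at most $k$ arcs [7, 10].*

*Proof.* Apply Theorem 2 to $\overline{\mathbb P}_k$, with $\eta/2$ in place of $\eta$.

For the first formulation, map $x$ to its edge flows. For the second, replace each piece by the convex combination of the two extreme pieces on the same path that has the same initial load. Both maps are linear and preserve cost and LP feasibility. Under both, each quantity that must be integer is an integer combination of the variables $x_p$. Substituting the map into a certificate gives a certificate of the same size for $F^+(\overline{\mathbb P}_k)$.

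For the third formulation, two visits at most $k$ arcs apart on a chain of $\overline{\mathbb P}_k$ belong to the same set $V(p)$ or to two consecutive ones. They are therefore visits to different customers. Theorem 1 then converts a robust certificate into a certificate for $F^+(\overline{\mathbb P}_k)$ that is larger by a factor $O(N^{k+1})$. □

## 6 Conclusions

Branching and cutting can restore, at a cost linear in the number of pieces, everything that follows from the compatibility of consecutive pieces. For the unit-demand CVRP, this gives the whole path bound once pieces are longer than half the capacity. A constant number of arcs below that length, proving the path bound can take $\exp(N^{1/6-o(1)})$ nodes, whichever cost-independent family of pieces is used.

The results have limits. Theorem 1 shows that a small tree exists, not that a particular branching rule finds it. The lower bound is an asymptotic worst-case statement about proving exact optimality, and it leaves the range $Q/2-45<k\le Q/2$ open. It does not cover additional resources. Some such restriction is necessary, since recording the visited customers as resources makes every chain elementary. Whether a family of short pieces tailored to the costs can always avoid the lower bound, with load as its only resource, remains open.
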